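# Efficient simulation for dependent rare maxima

Claude

*Autonomous unpublished manuscript*

### from unconditional samples of any elliptical distribution

**Abstract.** We estimate the probability that the maximum of a $d$-dimensional elliptical vector exceeds a high level, given only its marginal distributions and unconditional samples. The estimator of Andersen, Laub and Rojas-Nandayapa for this setting is efficient only under weak dependence. For $d\ge4$ we construct an unbiased estimator whose relative error is bounded uniformly over all radial distributions, correlation matrices and levels. The relative error vanishes for every type I elliptical distribution. With $O(R)$ samples on average, the relative variance is $O(\log^5 d/R)$, and it is $O(\log^2 d/R)$ once $R$ exceeds a fixed power of $d$. We prove that the last order is optimal.

## 1 Introduction

Let $X=(X_1,\dots,X_d)$ be a random vector with maximum $M$. We study the estimation of
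$$\alpha(\gamma)=\mathbb P(M>\gamma),$$
which is, for instance, the failure probability of a series system. Write $E$ for the number of coordinates exceeding $\gamma$, and put $\overline\alpha=\sum_i\mathbb P(X_i>\gamma)$. Andersen, Laub and Rojas-Nandayapa [2] proposed the unbiased estimator
$$\hat\alpha_1=\overline\alpha+\frac1R\sum_{r=1}^R(1-E_r)\mathbf 1\{E_r\ge2\},$$
which needs only the marginals and $R$ unconditional draws of $X$. By their Proposition 4, it has bounded relative error exactly when
$$\max_{i<j}\mathbb P(X_i>\gamma,X_j>\gamma)=O\big(\max_k\mathbb P(X_k>\gamma)^2\big).\tag{1}$$
Their Theorem 2 gives a sufficient condition for efficiency for elliptical vectors of *type I*, whose radial distribution is in the Gumbel domain of attraction. Condition (1) is restrictive. It fails for a normal vector with standard marginals as soon as one correlation is positive, and it fails for every Student $t$ vector.

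The usual remedy requires more access to the model. Choose $i$ with probability $\mathbb P(X_i>\gamma)/\overline\alpha$, sample $X$ given $X_i>\gamma$, and return $\overline\alpha/E$ [9, 1, 2]. Owen, Maximov and Chertkov [12] proved that $R$ replicates of this *mixture estimator* have relative variance at most $(d+d^{-1}-2)/(4R)$. The order $d/R$ is attained by normal vectors. For normal vectors with known covariance, Botev, Mandjes and Ridder [4] obtain vanishing relative error. When the correlation is unknown, plug-in estimators of the limiting tail dependence function have been studied in fixed dimension [10].

We remove condition (1) without requiring the correlation matrix or conditional draws of $X$. Let $d\ge4$ and $R\ge\log^3d$. Our estimator $\hat\alpha$ is unbiased for every elliptical vector, uses at most $8R$ unconditional draws on average, and satisfies
$$\frac{\operatorname{Var}\hat\alpha}{\alpha^2}\le\frac{C\log^5d}{R},\qquad\text{and}\qquad \frac{\operatorname{Var}\hat\alpha}{\alpha^2}\le\frac{C\log^2d}{R}\quad\text{if }R\ge d^{k_0}.$$
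Here $C$ and $k_0$ are absolute constants. For all type I vectors the relative error vanishes as the level rises (Theorem 1). No estimator with the same information, biased or not, improves on the order $\log^2d/R$ (Theorem 2).

Thus a number of unconditional draws polylogarithmic in $d$ gives the accuracy for which the mixture estimator may need order $d$ conditional draws. This comparison counts draws of $X$. Our estimator also simulates from fitted models, at a cost polynomial in $d$ and independent of $\gamma$. We claim no gain in running time when the correlation matrix is known.

The proofs rest on two sensitivity bounds (Theorem 3). The first says that $\log\alpha$ is $C\log d$-Lipschitz in the Fisher-transformed correlations, for all levels and radial distributions. Relative comparison inequalities for *Gaussian* maxima appear in [16, 17]. The second is a Taylor expansion that stays uniform as the correlation matrix degenerates. It lets us remove the bias by the randomised antithetic multilevel method of [14, 3].

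Section 2 constructs the estimator and Section 3 proves the efficiency results. The sensitivity bounds are proved in the Appendix.

## 2 Estimator of $\alpha$

Throughout, $d\ge4$ and $L=\log d$. The letters $c,C$ denote positive absolute constants that may change between occurrences, and $\|\cdot\|$ is the operator norm. Correlation matrices are positive definite. We write $\operatorname{cor}(B)$ for the correlation matrix of a positive definite $B$, and
$$\delta(\rho,\rho')=\max_{i<j}|\operatorname{artanh}\rho_{ij}-\operatorname{artanh}\rho'_{ij}|.$$

### 2.1 Elliptical distributions and spherical caps

Let $\mathbb B$ and $\mathbb S$ be the unit ball and sphere of $\mathbb R^d$. An elliptical vector has the form $X=\mu+\xi\Sigma^{1/2}U$. Here $\Sigma$ is positive definite, $U$ is uniform on $\mathbb S$, and $\xi>0$ is independent of $U$, with an arbitrary distribution function $F$.

We regard $\mu$, $\sigma_i=\Sigma_{ii}^{1/2}$ and $F$ as known. This amounts to knowing the marginals, since one projection determines the characteristic function of a spherical law. The matrix $\rho=\operatorname{cor}(\Sigma)$ is unknown.

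Put $Y_i=(X_i-\mu_i)/\sigma_i$ and $t_i=(\gamma-\mu_i)/\sigma_i$. Then $Y=\xi AU$, where the rows $u_i$ of $A$ are linearly independent unit vectors with $\langle u_i,u_j\rangle=\rho_{ij}=\cos\theta_{ij}$. We always assume $\gamma>\max_i\mu_i$ and $\alpha>0$. Write $\Psi(\rho)$ for $\alpha$ as a function of $\rho$, and let $p=\max_i\mathbb P(X_i>\gamma)$. For every $\rho$,
$$p\le\Psi(\rho)\le\overline\alpha\le dp.\tag{2}$$

Condition on $\xi=r$ and set $\tau_i=t_i/r$. We discard the indices with $\tau_i\ge1$; radii for which no index remains contribute nothing. Let $V$ be the area of the union of the caps $\{x\in\mathbb S:\langle u_i,x\rangle>\tau_i\}$. Writing $|\cdot|$ for Hausdorff measure of the appropriate dimension,
$$\Psi(\rho)=|\mathbb S|^{-1}\int V\,dF(r).\tag{3}$$
Define
$$K=\{x:\langle u_i,x\rangle\le\tau_i\ \forall i\},\qquad D_i=\{x\in\mathbb B:\langle u_i,x\rangle=\tau_i\},$$
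$$D_{ij}=D_i\cap D_j,\qquad K_i=K\cap D_i,\qquad K_{ij}=K\cap D_{ij}.$$
Let $\omega_k$ be the volume of the unit ball of $\mathbb R^k$, and put
$$\tau=\min_i\tau_i,\qquad h=\sqrt{1-\tau^2},\qquad v=\omega_{d-1}h^{d-1}.$$
The largest cap has area at least $v$, and $\omega_{d-2}\le\sqrt d\,\omega_{d-1}$. Hence
$$|D_i|\le v\le V,\qquad |D_{ij}|\le\omega_{d-2}h^{d-2}\le\sqrt d\,v/h.$$
If the closed caps $i$ and $j$ meet, as they do when $D_{ij}\neq\emptyset$, then $\theta_{ij}\le2\arcsin h$. In that case
$$\sin\theta_{ij}\le|u_i-u_j|\le2h.\tag{4}$$
It follows that
$$\sum_{i<j}\sin\theta_{ij}\,|D_{ij}|\le d^{5/2}v.\tag{5}$$

The next formula is a spherical version of those of Plackett [13] and Csikós [6]. We give the proof because the Appendix reuses the smoothing.

**Proposition 1.** *Along a smooth path of correlation matrices,*
$$\dot V=-\sum_{i<j}\dot\rho_{ij}\,\frac{|K_{ij}|}{\sin\theta_{ij}}.$$

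*Proof.* Take independent random thresholds $\tau_i'\in[\tau_i,\tau_i+\varepsilon]$ with smooth densities, and let $f(y)=1-\prod_i\mathbb P(y_i\le\tau_i')$. We evaluate $f$ and its partial derivatives $f_i,f_{ij}$ at $(\langle u_k,x\rangle)_k$. Then $V_\varepsilon=\int_{\mathbb S}f$ is the mean of $V$ over the random thresholds.

For vectors $w_i\perp u_i$, the divergence theorem and the coarea formula give
$$\sum_i\int_{\mathbb S}f_i\langle w_i,x\rangle=\sum_{i\ne j}\langle w_i,u_j\rangle\int_{\mathbb B}f_{ij}=-\sum_{i<j}\big(\langle w_i,u_j\rangle+\langle w_j,u_i\rangle\big)\frac{\mathbb E|K_{ij}(\tau')|}{\sin\theta_{ij}}.\tag{6}$$
With $w_i=\dot u_i$, the left side is $\dot V_\varepsilon$. By linear independence, $|K_{ij}|$ is continuous in the thresholds and the $u_k$. Integrate along the path and let $\varepsilon\to0$. ∎

We will apply this on the straight segment between two matrices $\rho',\rho''$ at distance $\delta$. The ratios $(1\pm\rho'_{ij})/(1\pm\rho''_{ij})$ lie in $[e^{-2\delta},e^{2\delta}]$. So at every point of the segment,
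$$|\rho'_{ij}-\rho''_{ij}|\le(e^{2\delta}-1)(1-|\cos\theta_{ij}|)\le(e^{2\delta}-1)\sin^2\theta_{ij}.\tag{7}$$

### 2.2 Evaluating $\Psi$ at given matrices

For a given matrix $\rho'$, let $Z(\rho')$ be one replicate $\overline\alpha/E$ of the mixture estimator in the model with correlation $\rho'$. It has mean $\Psi(\rho')$ and lies in $[0,dp]$.

We also need an estimator $Z(\rho',\rho'')$ of a difference. If $\delta(\rho',\rho'')>1$, take $Z(\rho')-Z(\rho'')$. Otherwise proceed as follows.

1. Choose a uniform point of the segment between $\rho'$ and $\rho''$.
2. Draw $r$ from the law of $\xi$ given $\xi U_1>\min_it_i$, and let $V_0$ be the area of the largest cap.
3. Draw $x_{ij}$ uniformly from each $D_{ij}$ of positive measure, and return
$$Z(\rho',\rho'')=-\frac p{V_0}\sum_{i<j}\frac{\rho'_{ij}-\rho''_{ij}}{\sin\theta_{ij}}\,|D_{ij}|\,\mathbf 1\{x_{ij}\in K\}.$$

**Proposition 2.** *The variable $Z(\rho',\rho'')$ has mean $\Psi(\rho')-\Psi(\rho'')$, and its absolute value is at most $Cd^{5/2}p\min\{1,\delta(\rho',\rho'')\}$.*

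*Proof.* The case $\delta>1$ is immediate. Otherwise $r$ has law $V_0\,dF/(p|\mathbb S|)$, so the mean follows from (3) and Proposition 1. The bound follows from (5), (7) and $v\le V_0$. ∎

### 2.3 Fitting the correlation matrix

Let $Y^{(1)},\dots,Y^{(N)}$ be independent standardised draws. We may write $Y^{(r)}=\lambda_rAg_r$ with $\lambda_r>0$ and independent standard normal vectors $g_r$. Put $U^{(r)}=g_r/|g_r|$.

Define $\hat q(b)=\prod_r|\langle b,Y^{(r)}\rangle|^{2/N}$. For fixed $b\ne0$,
$$\hat q(b)=\Lambda\,(b^\top\rho b)\,e^{\epsilon(b)},\qquad\mathbb P(|\epsilon(b)|>x)\le2e^{-cN\min(x,x^2)},\tag{8}$$
where $\Lambda>0$ is random but does not depend on $b$. Indeed, $\epsilon(b)$ is an average of independent centred $\log\chi_1^2$ variables, to which Bernstein's inequality applies.

We define a fit $\hat\rho_N$ in two ranges of $N$. The absolute constants $k_0$ and $C_1$ are fixed in Section 3.2.

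**Coarse fit, for $L^3\le N<d^{k_0}$.** Let
$$\hat z_{ij}=\tfrac12\log\frac{\hat q(e_i+e_j)}{\hat q(e_i-e_j)}.$$
By a fixed measurable rule, choose a correlation matrix $\hat\rho_N$ with $|\operatorname{artanh}(\hat\rho_N)_{ij}-\hat z_{ij}|\le C_1\sqrt{L/N}$ for all $i<j$. This is a semidefinite feasibility problem. If it has no solution, take $\hat\rho_N=I$.

**Fine fit, for $N\ge d^{k_0}$.** Let $\mathsf h(B,B')$ be Hilbert's projective distance: the logarithm of the ratio of the extreme eigenvalues of $B^{-1}B'$.

1. From the first half of the sample, form $\lceil N^{1/5}\rceil$ disjoint groups $y_0,\dots,y_d$. In each group solve $y_0=\sum_{k\ge1}c_ky_k$ and form $\sum_{k\ge1}c_k^2y_ky_k^\top$. Among these matrices, let $B_1$ be the centre of a smallest $\mathsf h$-ball containing more than half of them.
2. Let $w_i$ be the rows of $B_1^{-1/2}$. Computing $\hat q$ from the second half of the sample, set
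$$\hat S_{ij}=\tfrac14\big(\hat q(w_i+w_j)-\hat q(w_i-w_j)\big),\qquad B_2=B_1^{1/2}\hat SB_1^{1/2}.$$
3. Using the whole sample, set
$$B_3=\frac{d+2}N\sum_{r=1}^N\frac{Y^{(r)}Y^{(r)\top}}{Y^{(r)\top}B_2^{-1}Y^{(r)}}-\frac2dB_2,\qquad\hat\rho_N=\operatorname{cor}(B_3).$$

If $B_2$ or $B_3$ is not positive definite, take $\hat\rho_N=I$. Step 1 uses the median device for metric spaces (see [8]). Step 3 is one scoring step for Tyler's estimator [15].

### 2.4 Proposed estimator

Fix an integer $R\ge L^3$ and put $N_\ell=2^\ell R$. Let $\ell_*$ be the least $\ell\ge0$ with $N_\ell\ge d^{k_0}$, so that $\ell_*\le CL$.

To form $T$, compute $\hat\rho_R$ from $R$ draws and average $d^5R$ conditionally independent copies of $Z(\hat\rho_R)$.

To form $\Delta_\ell$ for $\ell\ge1$, take $N_\ell$ fresh draws. Compute the fit $\hat\rho$ from all of them, and the fits $\hat\rho',\hat\rho''$ from the two halves. Then average $d^5N_\ell$ conditionally independent copies of
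$$\tfrac12\big(Z(\hat\rho,\hat\rho')+Z(\hat\rho,\hat\rho'')\big).$$

Finally, choose an independent level $J$ with
$$\mathbb P(J=\ell)=q_\ell=\begin{cases}2^{-\ell}/\ell_*,&1\le\ell\le\ell_*,\\2^{-5\ell/4},&\ell>\ell_*,\end{cases}$$
and $J=0$ with the remaining probability. Our estimator is
$$\hat\alpha=T+\sum_{\ell\ge1}\mathbf 1\{J=\ell\}\,\frac{\Delta_\ell}{q_\ell}.\tag{9}$$
Only the selected correction is generated.

## 3 Efficiency results

### 3.1 Efficiency criteria

Let $\gamma^*=\sup\{\gamma:\alpha(\gamma)>0\}$. An unbiased estimator has *bounded relative error* (BRE) if its variance is $O(\alpha^2)$ as $\gamma\uparrow\gamma^*$. It has *vanishing relative error* (VRE) if its variance is $o(\alpha^2)$.

To measure work, we count each of the following as one operation:

- a real arithmetic operation, an elementary function evaluation, or a uniform random number;
- a spectral decomposition or a semidefinite feasibility problem of order $d$;
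- a marginal probability, or a draw of $(\xi,U_1)$ given $\xi U_1>t_i$.

One run of (9) solves at most four feasibility problems.

### 3.2 Accuracy of the fits

Let $G$ be the matrix in Theorem 3(b) of the Appendix, and put $\psi(U)=(d+2)U^\top GU$. For a symmetric matrix $Q$ of trace zero,
$$\mathbb E\big[(U^\top QU)\,UU^\top\big]=\frac{2Q}{d(d+2)}.\tag{10}$$
Hence $\mathbb E\psi=0$ and $\mathbb E\psi^2\le3\operatorname{tr}G^2\le CL^2\alpha^2$.

**Proposition 3.** *If $k_0$ is a large enough absolute constant, then for $N\ge d^{k_0}$,*
$$\mathbb E\Big[\Psi(\hat\rho_N)-\alpha-\frac1N\sum_r\psi(U^{(r)})\Big]^2\le\frac{C\alpha^2}{N^{3/2}},\qquad\mathbb E\min\{1,\delta(\hat\rho_N,\rho)^2\}\le\frac C{N^{1/2}}.$$

*Proof.* The constants in this proof do not depend on $k_0$.

*Step 1.* Consider one group. Let $\Gamma$ have columns $g_1,\dots,g_d$, and put $b=\Gamma^{-1}g_0$. The group's matrix is a positive multiple of $A\Gamma\operatorname{diag}(b_k^2)\Gamma^\top A^\top$. Each row of $\Gamma^{-1}$ has length distributed as $1/|\mathcal N(0,1)|$, each $b_k$ is standard Cauchy, and $\mathbb E\operatorname{tr}\Gamma\Gamma^\top=d^2$. By a union bound, the matrix is within $\mathsf h$-distance $r_0=CL$ of $\rho=AA^\top$ with probability at least $3/4$.

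Except with probability $e^{-cN^{1/5}}$, more than half of the groups have this property. The selected ball then has radius at most $2r_0$ and contains one of their matrices. Thus $\mathsf h(B_1,\rho)\le3r_0$.

*Step 2.* The matrix $S=B_1^{-1/2}\rho B_1^{-1/2}$ now has condition number at most $d^C$. Apply (8) conditionally on $B_1$. Except with probability $d^Ce^{-cN^{1/5}}$,
$$\|\hat S/\Lambda-S\|\le Cd\|S\|N^{-2/5}.$$
Therefore $A^{-1}B_2A^{-\top}=\lambda(I+Q)$ with $\lambda>0$, $\operatorname{tr}Q=0$ and $\|Q\|\le d^CN^{-2/5}$.

*Step 3.* By Hoeffding's inequality, all empirical moments of orders two and four of the $U^{(r)}$ are within $N^{-2/5}$ of their means, except with probability $d^Ce^{-cN^{1/5}}$. This event does not involve $Q$. Moreover,
$$\frac1{U^\top(I+Q)^{-1}U}=1+U^\top QU+O(\|Q\|^2).$$
Substitute this in $B_3$. By (10), the terms linear in $Q$ cancel up to the error in the empirical moments. So
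$$\lambda^{-1}A^{-1}B_3A^{-\top}=I+\Xi+O(d^CN^{-4/5}),\qquad\Xi=\frac{d+2}N\sum_r\big(U^{(r)}U^{(r)\top}-I/d\big),$$
and $\|\Xi\|\le d^CN^{-2/5}$. The logarithm of the left side is $H=\Xi+O(d^CN^{-4/5})$.

Theorem 3(b) now gives
$$\Psi(\hat\rho_N)=\alpha+\operatorname{tr}(G\Xi)+O(d^C\alpha N^{-4/5}),\qquad\delta(\hat\rho_N,\rho)\le d^CN^{-2/5},$$
and $\operatorname{tr}(G\Xi)=N^{-1}\sum_r\psi(U^{(r)})$. On the exceptional events the remainder is at most $d^C\alpha$, by (2). Since $d^C\le N^{C/k_0}$, both claims follow for large $k_0$. ∎

**Proposition 4.** *If $C_1$ is a large enough absolute constant, then for all $N\ge L^3$,*
$$\mathbb E[\Psi(\hat\rho_N)-\alpha]^2\le CL^3\alpha^2/N.$$
*For $N\ge d^{k_0}$, the factor $L^3$ can be replaced by $L^2$.*

*Proof.* For $N\ge d^{k_0}$, use Proposition 3. For smaller $N$, (8) lets us choose $C_1$ so that the true $\rho$ is feasible except with probability $d^{-2-k_0}\le d^{-2}/N$. By (2), the exceptional event contributes at most $\alpha^2/N$.

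When $\rho$ is feasible, $\delta(\hat\rho_N,\rho)\le2C_1\sqrt{L/N}$. Theorem 3(a) gives
$$|\log(\Psi(\hat\rho_N)/\alpha)|\le C\sqrt{L^3/N}\le C,$$
and the claim follows. ∎

### 3.3 Efficiency for all elliptical distributions

**Theorem 1.** *Let $X$ be elliptical in dimension $d\ge4$, with arbitrary $\mu$, $\Sigma$ and $F$. Let $\max_i\mu_i<\gamma<\gamma^*$, and let $R\ge\log^3d$ be an integer.*

1. *The estimator (9) is unbiased. On average it uses at most $8R$ draws of $X$ and $d^CR$ operations.*
2. *Its variance is at most $C\alpha^2\log^5d/R$. If $R\ge d^{k_0}$, it is at most $C\alpha^2\log^2d/R$. In particular, $\hat\alpha$ always has BRE.*
3. *If $F$ is in the Gumbel domain of attraction or has bounded support, then $\hat\alpha$ has VRE.*

*Proof.* We first bound the corrections. Given the draws, $\Delta_\ell$ has mean
$$\Psi(\hat\rho)-\tfrac12\Psi(\hat\rho')-\tfrac12\Psi(\hat\rho'').$$
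By Proposition 2, its conditional variance is at most
$$\frac{C\alpha^2}{N_\ell}\min\{1,\delta(\hat\rho,\hat\rho')^2+\delta(\hat\rho,\hat\rho'')^2\}.$$
For $\ell\le\ell_*$, apply Proposition 4 to each fit. For $\ell>\ell_*$, all three fits are fine, and the averages of $\psi$ in Proposition 3 cancel exactly. Hence
$$\mathbb E\Delta_\ell^2\le\begin{cases}CL^3\alpha^2/N_\ell,&\ell\le\ell_*,\\C\alpha^2N_\ell^{-3/2},&\ell>\ell_*.\end{cases}\tag{11}$$

*Part 1.* By (11), $\sum_\ell\mathbb E|\Delta_\ell|<\infty$. The means telescope, so $\mathbb E\hat\alpha=\lim_\ell\mathbb E\Psi(\hat\rho_{N_\ell})=\alpha$. The expected number of draws is
$$R+\sum_\ell q_\ell N_\ell\le R\Big(2+\sum_{\ell\ge1}2^{-\ell/4}\Big)<8R.$$
Level $\ell$ takes at most $d^CN_\ell$ operations, which gives the work bound.

*Part 2.* By (11),
$$\operatorname{Var}\hat\alpha\le\mathbb E(T-\alpha)^2+\sum_{\ell\ge1}\frac{\mathbb E\Delta_\ell^2}{q_\ell}\le\mathbb E(T-\alpha)^2+\frac{C\ell_*^2L^3\alpha^2}R+\frac{C\alpha^2}{R^{3/2}}.\tag{12}$$
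Also $\mathbb E(T-\alpha)^2\le\mathbb E[\Psi(\hat\rho_R)-\alpha]^2+\alpha^2/R$. Now use Proposition 4. In general $\ell_*\le CL$, and $\ell_*=0$ when $R\ge d^{k_0}$.

*Part 3.* Put $t=\min_it_i$ and $\overline F=1-F$. For each $\varepsilon>0$,
$$\overline F((1+\varepsilon)t)=o(p)\qquad\text{as }\gamma\uparrow\gamma^*.\tag{13}$$
For bounded support, the left side is eventually zero. In the Gumbel case with unbounded support, $\overline F(\lambda x)/\overline F(x)\to0$ for every $\lambda>1$ [7, Section 3.3]. Then (13) follows from
$$p\ge\overline F((1+\varepsilon/2)t)\,\mathbb P\big(U_1>(1+\varepsilon/2)^{-1}\big).$$

The fits do not depend on $\gamma$, so we may condition on them. By (4), there is an $\varepsilon>0$ such that the closed caps are disjoint for all $r\le(1+\varepsilon)t$. We can use the same $\varepsilon$ for $\rho$, for the fits at a given level, and along the segments between those fits.

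By (13), $\overline\alpha/\alpha\to1$. Also, with probability tending to one, each $Z(\cdot)$ equals $\overline\alpha$ and each $Z(\cdot,\cdot)$ equals zero. Thus $T/\alpha\to1$ and $\Delta_\ell/\alpha\to0$ in probability. These ratios are bounded, so they converge in mean square. By (11), we may apply dominated convergence to the series in (12), divided by $\alpha^2$. ∎

**Example 1 (normal, Kotz and Student $t$ vectors).** For the normal and Kotz type III distributions of [2], $\hat\alpha$ has VRE for all means, scales and correlations. For Student $t$ vectors it has BRE, with a constant independent of the degrees of freedom.

**Example 2 (the mixture estimator).** Take a normal vector with standard marginals and $X_1$ independent of the other coordinates. Let the correlations among $X_2,\dots,X_d$ tend to one, and then let $\gamma\to\infty$. Given $E\ge1$, the count $E$ becomes uniform on $\{1,d-1\}$. The relative variance of the mixture estimator therefore tends to $(d-2)^2/(4(d-1)R)$. The bounds of Theorem 1 hold uniformly along this family.

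### 3.4 A matching lower bound

We use the multivariate Laplace family $X=\sqrt W\,\mathcal N_d(0,\rho)$, where $W$ is an independent standard exponential variable.

**Theorem 2.** *For each $d\ge4$ and all sufficiently large $\gamma$, the following holds. Let $\tilde\alpha$ be any estimator, possibly biased, randomised and sequential, that knows the marginals and uses on average at most $R\ge1$ unconditional draws under each $\rho$. Then, over the Laplace family,*
$$\sup_\rho\mathbb E(\tilde\alpha/\alpha-1)^2\ge c\min\{1,\log^2d/R\}.$$

*Proof.* Give all pairs the correlation $1-s^2$, where $s=b(\sqrt2\gamma)^{-1/2}$ and $b>0$ is fixed. Let $g_*$ be the maximum of independent standard normal variables $g_1,\dots,g_d$, and let $\overline\Phi$ be the standard normal tail. With $t=\gamma/\sqrt W$,
$$\frac{\mathbb P(M>\gamma\mid W)}{\mathbb P(X_1>\gamma\mid W)}=\mathbb E_{g}\,\frac{\overline\Phi\big((t-sg_*)/\sqrt{1-s^2}\big)}{\overline\Phi(t)}\in[1,d].$$
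As $t\to\infty$ and $ts\to b$, this tends to $\Theta(b)=\mathbb Ee^{bg_*-b^2/2}$. For domination, use $\overline\Phi(t-x)\le e^{(t+1)x}\overline\Phi(t)$ for $x\ge0$.

Given $X_1>\gamma$, the density of $W$ is proportional to $e^{-w}\overline\Phi(\gamma/\sqrt w)$. By Laplace's method, $W/\gamma\to1/\sqrt2$ in probability under this law. Hence $\alpha/p\to\Theta(b)$.

For $b_0=\sqrt{2L}/8$, Jensen's inequality gives
$$\Theta(b_0)\le\big(\mathbb Ee^{\sqrt{2L}\,g_*}\big)^{1/8}\le d^{1/4}.$$
For $b_1=2\sqrt L$, the inequality $\max_ix_i\ge\sum_ix_i-\sum_{i<j}\sqrt{x_ix_j}$ for positive $x_i$ gives
$$\Theta(b_1)\ge d-\binom d2e^{-b_1^2/4}>d/2.$$
So for large $\gamma$, the corresponding values $s_0<s_1\le1/\sqrt2$ give probabilities whose ratio is at least $d^{1/4}$, while $s_1/s_0=8\sqrt2$.

Divide $[\log s_0,\log s_1]$ into $n=\lceil C_2\sqrt R\rceil$ equal parts. The endpoints of some part give probabilities $\alpha<\alpha'$ with $\log(\alpha'/\alpha)\ge L/(4n)$.

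In an orthonormal basis beginning with $(1,\dots,1)/\sqrt d$, one draw has the law of
$$\sqrt{W'}\,(\kappa g_1,g_2,\dots,g_d),\qquad W'=s^2W,\quad\kappa^2=d/s^2-(d-1).$$
Only the laws of the two independent scalars $W'$ and $\kappa g_1$ depend on $s$. The logarithms of their scales are $C$-Lipschitz in $\log s$. So the Kullback–Leibler divergence of one draw between the two endpoints is at most $C/n^2$.

By Wald's identity, the divergence of the whole experiment is at most $CR/n^2$. This is at most $1/2$ if $C_2$ is large, and Pinsker's inequality then bounds the total variation distance by $1/2$. Hence, under one of the two laws, the error is at least $(\alpha'-\alpha)/2$ with probability at least $1/4$. On that event the relative error is at least $(1-e^{-L/(4n)})/2\ge c\min\{1,L/\sqrt R\}$. ∎

The matrices in this proof depend on $\gamma$, so there is no conflict with VRE for a fixed distribution.

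## 4 Conclusion

For elliptical vectors in dimension at least four, the marginals and unconditional samples suffice for unbiased estimation with BRE, whatever the dependence. For type I vectors they suffice for VRE. When $R\ge d^{k_0}$, the best possible worst-case relative variance has order $\log^2d/R$.

### 4.1 Future work

For smaller $R$, a factor $\log^3d$ separates our upper and lower bounds. The dimensions $d=2,3$ are not covered, because Theorem 3(b) uses boundedness of the two-dimensional marginal density of $U$. We have neither optimised the constants nor tested the estimator numerically.

## Appendix. Sensitivity of elliptical tail probabilities

**Theorem 3.** *Let $d\ge4$. For every $F$ and all positive thresholds $t_i$ with $p>0$, the following hold.*

*(a) For all correlation matrices $\rho,\rho'$,*
$$|\log\Psi(\rho')-\log\Psi(\rho)|\le C\,\delta(\rho,\rho')\log d.$$

*(b) Let $\rho=AA^\top$ and $\alpha=\Psi(\rho)$. For symmetric $H$, put $\rho_H=\operatorname{cor}(Ae^HA^\top)$. Then $\delta(\rho_H,\rho)\le\|H\|$. There is a symmetric $G$, with $\operatorname{tr}G=0$ and $\operatorname{tr}G^2\le CL^2\alpha^2$, such that for all $H$,*
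$$|\Psi(\rho_H)-\alpha-\operatorname{tr}(GH)|\le Cd^5\alpha\|H\|^2.$$

The pair $s_0,s_1$ in the proof of Theorem 2 shows that the order $\log d$ in (a) is sharp. By (3), we can work with a fixed radius, in the notation of Section 2.1.

### A.1 The first-order bound

**Proposition 5.** $\displaystyle\mathcal M:=\sum_{i<j}\sin\theta_{ij}\,|K_{ij}|\le CLV$.

For large caps we bound faces by the disjoint regions swept out by their normal cones. This idea goes back to Nazarov [11], and it is applied to Gaussian faces of codimension two in [17]. For small caps we apply the divergence theorem to the gradient of the soft maximum, a smoothing familiar from [5].

*Proof.* By (5), we may assume that $d$ is large enough that $340L\le d/2$. Put $a^2=20Lh^2/d$, and call a set *small* if it lies in a ball of squared radius $h^2-a^2$. We have $(1-20L/d)^{(d-2)/2}\le d^{-5}$. So a small subset of $D_i$ has measure at most $d^{-5}v$, and a small subset of $D_{ij}$ has measure at most $\varepsilon_0:=d^{-9/2}v/h$.

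**Case 1: $\tau<4a$.** Here $\tau^2+a^2\le340L/d\le1/2$.

Consider the points of $\mathbb S$ of the form $x+\lambda u_i+\lambda'u_j$ with $x\in K_{ij}$ and $\lambda,\lambda'>0$. Such a point lies outside $K$, and its nearest point in $K$ is $x$. By linear independence, different pairs $\{i,j\}$ give disjoint sets.

Write $x=z+y$, with $z\in\operatorname{span}(u_i,u_j)$ and $y$ orthogonal to this plane, and put $\varrho^2=1-|y|^2$. Surface measure on $\mathbb S$ is $d\varphi\,dy$, where $\varphi$ is the polar angle in the plane. A wedge with vertex $z$ and angle $\theta_{ij}$ cuts an arc of length at least $\theta_{ij}(\varrho-|z|)$ from the circle of radius $\varrho$. Since $1-|z|/\varrho\ge(1-|x|^2)/(2\varrho^2)$,
$$\sum_{i<j}\theta_{ij}\int_{K_{ij}}\frac{1-|x|^2}{\varrho^2}\le2V.\tag{14}$$

Let $x_0$ be the point of least norm in a nonempty $K_{ij}$. By convexity, $|x-x_0|^2\le1-|x_0|^2$ on $K_{ij}$. So either $K_{ij}$ is small, or $1-|x_0|^2>h^2-a^2\ge1/2$.

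A nonnegative concave function on a $k$-dimensional convex body has mean at least $1/(k+1)$ times its maximum, by comparison with a cone. In both situations, therefore,
$$|K_{ij}|\le2d\int_{K_{ij}}(1-|x|^2)+\varepsilon_0.$$
The part of $K_{ij}$ where $\varrho^2>\tau^2+a^2$ has $|y|^2<h^2-a^2$, so it is small. By (4) and (14),
$$\mathcal M\le4d(\tau^2+a^2)V+Cd^3h\varepsilon_0\le CLV.$$

**Case 2: $\tau\ge4a$.** Here $\tau\ge d^{-1/2}$. On $D_i$ write $x=\tau_iu_i+y$, and put $h_i=\sqrt{1-\tau_i^2}$. The outer unit conormal of $K_i$ is $y/h_i$ on $K_i\cap\mathbb S$. On $K_{ij}$ it is $n_{ij}=(u_j-\rho_{ij}u_i)/\sin\theta_{ij}$, and
$$n_{ij}+n_{ji}=\tan(\theta_{ij}/2)(u_i+u_j),\qquad|n_{ij}+n_{ji}|=|u_i-u_j|.\tag{15}$$

*Facets.* Lift each $K_i$ to $\mathbb S$ in the direction $u_i$. As in Case 1, up to null sets the lifts are disjoint and lie outside $K$. Projection back onto $K_i$ has Jacobian $\sqrt{1-|y|^2}$. This is at most $2\tau$ outside the small set $\{|y|^2<1-4\tau^2\}$. Thus
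$$\sum_i|K_i|\le2\tau V+d^{-4}v\le3\tau V.\tag{16}$$

*Spherical boundaries.* Apply the divergence theorem to the field $y$ on each $K_i$ and sum over $i$. By (15), the combined term on each $K_{ij}$ is nonnegative. So $\sum_ih_i|K_i\cap\mathbb S|\le3d\tau V$.

Use this for the indices with $h_i\ge h/2$. For the others,
$$|K_i\cap\mathbb S|/h_i\le d\,\omega_{d-1}h_i^{d-3}\le d\,2^{3-d}v/h^2.$$
Together these give
$$\sum_i|K_i\cap\mathbb S|/h_i\le Cd\tau V/h^2.\tag{17}$$

*A smooth approximation of the normal.* Put $\beta=L\tau/a^2$ and define
$$\pi_k(x)=\frac{e^{\beta\langle u_k,x\rangle}}{\sum_le^{\beta\langle u_l,x\rangle}},\qquad m(x)=\sum_k\pi_k(x)u_k,\qquad\eta_i=1-\langle m,u_i\rangle.$$
Then $\sum_k\pi_k\sin^2\theta_{ik}\le2\eta_i$. The entropy of $\pi$ is at most $L$, so $\langle m,x\rangle\ge\max_k\langle u_k,x\rangle-L/\beta$.

On $K_i$, let $\zeta_i=\max\{0,\max_{k\ne i}\langle n_{ik},x\rangle\}$, which is at most $h$. The last two inequalities and Cauchy–Schwarz give
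$$\tau_i\eta_i-a^2/\tau\le\langle m,y\rangle\le\zeta_i\sqrt{2\eta_i}.\tag{18}$$
Hence $\eta_i\le2(a^2+\zeta_i^2)/\tau^2$.

Each set $\{x\in D_i:\langle n_{ik},x\rangle>a\}$ is small, with centre $\tau_iu_i+an_{ik}$. So outside at most $d$ small sets, $\eta_i\le4a^2/\tau^2\le1/4$.

The tangential divergence of $m$ on $K_i$ satisfies
$$\operatorname{div}_im\le\beta\sum_k\pi_k\sin^2\theta_{ik}\le2\beta\eta_i.$$
It is therefore at most $8L/\tau$ outside those small sets, and at most $Cd/\tau$ everywhere on $K_i$.

The divergence theorem and (16)–(18) now yield
$$\begin{aligned}\sum_{i<j}\int_{K_{ij}}\langle m,n_{ij}+n_{ji}\rangle&=\sum_i\int_{K_i}\operatorname{div}_im-\sum_i\int_{K_i\cap\mathbb S}\frac{\langle m,y\rangle}{h_i}\\&\le24LV+\frac{Cv}{d^2\tau}+\frac{a^2}\tau\cdot\frac{Cd\tau V}{h^2}\le CLV.\end{aligned}$$
By (15), the integrand on the left equals $\tan(\theta_{ij}/2)(2-\eta_i-\eta_j)$. Outside $2d$ small sets it is at least $\frac34\sin\theta_{ij}$, and by (4) it is at least $-2h$ everywhere. So the left side is at least $\frac34\mathcal M-Cd^3h\varepsilon_0$, and $\mathcal M\le CLV$ follows. ∎

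*Proof of Theorem 3(a).* If $\delta>1$, use (2). Otherwise Propositions 1 and 5, with (7), give $|\dot V|\le C\delta LV$ along the segment from $\rho$ to $\rho'$. Integrate along the segment and then use (3). ∎

### A.2 The second-order bound

*Proof of Theorem 3(b).* First let $\|H\|\le1$, and consider the flow $u_i(s)=e^{sH}u_i/|e^{sH}u_i|$. Its Gram matrix is $\rho_{2sH}$. It satisfies $\dot u_i=\Omega(u_i)u_i$, where
$$\Omega(u)=Huu^\top-uu^\top H$$
is skew-symmetric. Since $\|u_iu_i^\top-u_ju_j^\top\|=\sin\theta_{ij}$, we have $\|\Omega(u_i)-\Omega(u_j)\|\le2\sin\theta_{ij}$. By skew-symmetry,
$$|\dot\rho_{ij}|=|\langle(\Omega(u_i)-\Omega(u_j))u_i,u_j\rangle|\le2\sin^2\theta_{ij}.\tag{19}$$
This proves the bound on $\delta$.

By Proposition 1 and (3), the derivative of $\Psi(\rho_{sH})$ at $s=0$ is linear in $H$. Write it as $\operatorname{tr}(GH)$ with $G$ symmetric. It vanishes for $H=I$. By (19) and Proposition 5, it is at most $CL\alpha\|H\|$ in absolute value. Taking $H$ proportional to $G$ gives $\operatorname{tr}G^2\le CL^2\alpha^2$.

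It remains to prove
$$|\ddot V_\varepsilon|\le Cd^5v\tag{20}$$
for the smoothed area of Proposition 1. Taylor's formula, the limit $\varepsilon\to0$, (3) and rescaling of $H$ then give the expansion. By the flow property, it suffices to prove (20) at $s=0$.

*Reduction to one cluster.* Join $i$ and $j$ when $|u_i-u_j|\le3h$. By (4), caps from different components of this graph stay disjoint for $s$ near zero. So $V_\varepsilon$ is a sum over components, which we treat separately.

Fix an index $i_0$ in a component and put $\Omega_0=\Omega(u_{i_0}(0))$. Rotating the component by $e^{-s\Omega_0}$ does not change its area. The rotated vectors satisfy $\dot u_i=\Omega_iu_i$, where, in terms of the original flow,
$$\Omega_i(s)=e^{-s\Omega_0}\big(\Omega(u_i(s))-\Omega_0\big)e^{s\Omega_0}.$$
At $s=0$,
$$\|\Omega_i\|\le6dh,\qquad\|\Omega_i-\Omega_j\|+\|\dot\Omega_i-\dot\Omega_j\|\le C\sin\theta_{ij}.\tag{21}$$
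The first bound holds because the component has diameter at most $3dh$. The second holds because $\Omega_i$ and
$$\dot\Omega_i=[\Omega(u_i),\Omega_0]+[H,[\Omega(u_i),u_iu_i^\top]]$$
are $C$-Lipschitz functions of $u_iu_i^\top$.

*Removing the diagonal terms.* Differentiating twice gives
$$\ddot V_\varepsilon=\sum_{i,j}\int_{\mathbb S}f_{ij}\langle\Omega_iu_i,x\rangle\langle\Omega_ju_j,x\rangle+\sum_i\int_{\mathbb S}f_i\langle(\Omega_i^2+\dot\Omega_i)u_i,x\rangle.$$
The integral $\int_{\mathbb S}f_i\langle\Omega_iu_i,x\rangle$ is invariant under the substitution $x\mapsto e^{-\lambda\Omega_i}x$. Differentiating in $\lambda$ gives
$$\sum_j\int_{\mathbb S}f_{ij}\langle\Omega_iu_i,x\rangle\langle\Omega_iu_j,x\rangle+\int_{\mathbb S}f_i\langle\Omega_i^2u_i,x\rangle=0.$$
Subtracting these identities, we obtain
$$\ddot V_\varepsilon=\sum_{i<j}\int_{\mathbb S}f_{ij}P_{ij}+\sum_i\int_{\mathbb S}f_i\langle\dot\Omega_iu_i,x\rangle,\tag{22}$$
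where, with $\Delta=\Omega_j-\Omega_i$,
$$P_{ij}=\big[\langle\Omega_iu_i,x\rangle\langle\Delta u_j,x\rangle-\langle\Omega_iu_j,x\rangle\langle\Delta u_i,x\rangle\big]-\langle\Delta u_i,x\rangle\langle\Delta u_j,x\rangle.$$

*The second sum in (22).* Apply (6) with $w_i=\dot\Omega_iu_i$. As in (19), the bounds (21) give $|\langle w_i,u_j\rangle+\langle w_j,u_i\rangle|\le C\sin^2\theta_{ij}$. Raising the thresholds preserves (5), so this sum is at most $Cd^{5/2}v$ in absolute value.

*The first sum in (22).* On the support of $f_{ij}$, the point $x$ lies in both closed caps. So (4) holds. Also, for any skew-symmetric $S$, both $|\langle Su_i,x\rangle|$ and $|\langle Su_j,x\rangle|$ are at most $\|S\|h$.

The square bracket in $P_{ij}$ is an alternating bilinear form evaluated at $(u_i,u_j)$. We may therefore replace $u_j$ in it by $u_j-\rho_{ij}u_i$, which has length $\sin\theta_{ij}$. By (21),
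$$|P_{ij}|\le2\|\Omega_i\|\|\Delta\|h\sin\theta_{ij}+\|\Delta\|^2h^2\le Cdh^2\sin^2\theta_{ij}.$$

The projection of surface measure onto $\operatorname{span}(u_i,u_j)$ has density $(d-2)\omega_{d-2}(1-|z|^2)^{(d-4)/2}$, and $1-|z|^2\le h^2$ on the caps. The function $|f_{ij}|$ is at most the joint density of $(\tau_i',\tau_j')$. Since $d\ge4$,
$$\int_{\mathbb S}|f_{ij}|\le\frac{d\,\omega_{d-2}h^{d-4}}{\sin\theta_{ij}}\le\frac{d^{3/2}v}{h^3\sin\theta_{ij}}.$$
By (4), each pair contributes at most $Cd^{5/2}v$ to (22). Summing over pairs and components proves (20). ∎
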